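# Sharp Sample Size Thresholds for Dimension-Free Computation of Stochastic Nash Equilibrium by Cumulative Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the sample must grow in the variable sample distributed algorithm of Zhang, Wang and Dong when observations are reused and accuracy is required uniformly in the dimension. The games have strongly convex costs, bounded strategy sets and bounded noise. Rivals affect the expected gradients with Lipschitz modulus $\kappa<1$ and the sampled gradients with modulus $L>1$. Suppose that cumulative sampling renews a fraction $\beta<(L-1)/(L-\kappa)$ of the sample at each iteration. Then no nondecreasing schedule makes the worst-case error vanish unless $N_k\ge\exp((c_1-o(1))\sqrt k)$, and the explicit constant $c_1$ is best possible.

We also consider costs that are isotropic quadratics in a player's own strategy, with inactive constraints and bounded derivatives of all orders. For these, the schedules $\lceil e^{c\sqrt k}\rceil$ have a second sharp threshold $c_\infty\in(0,c_1)$. Above it the Monte Carlo rate holds. Below it there is a two-player game in Hilbert space on which, with probability close to one, the algorithm stays away from the equilibrium and never meets a small stopping tolerance.

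**Key words.** Stochastic Nash equilibrium; cumulative sampling; sample size schedule; lower bound; algorithmic stability.

# 1 Introduction

When observations are expensive, it is natural to carry them from one iteration of a sampling algorithm to the next. The current iterate then depends on the data used to update it. This paper measures the worst-case cost of that dependence in the computation of a stochastic Nash equilibrium (SNE).

Distributed best-response iterations were analyzed through contraction mappings by Li and Başar [13]. Zhang, Wang and Dong [19] combined them with the variable sample method of Homem-de-Mello [9]. For the resulting *variable sample distributed algorithm* (VSDA), they state convergence and finite termination in a fixed finite-dimensional game whenever
$$\sum_k\alpha^{N_k}<\infty\quad\text{for all }\alpha\in(0,1).\tag{1.1}$$
This permits schedules only slightly faster than $\log k$. They also test two forms of reuse numerically, with linear schedules. One is the periodic resampling of Bayraksan and Morton [3]. The other is a cumulative scheme that renews a fraction $\beta$ of the sample. Later, Lei and Shanbhag [11, 12] obtained convergence rates for proximal best responses with a new batch at each iteration, and Pasupathy et al. [15] studied efficient schedules for general sampled recursions.

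The closest lower bounds come from stochastic convex optimization. Shalev-Shwartz et al. [18] and Feldman [7] showed that sample average approximation can fail in high dimension. Gradient descent on a fixed sample can also overfit [1, 14, 17], and Kale, Sekhari and Sridharan [10] treat the case in which only the expected objective is convex. On the positive side, replace-one stability gives dimension-free bounds [5], which deteriorate with the product of the expansion factors of the iteration [8]. These results concern a fixed data set and do not give the growth rate that a cumulative sample needs.

We show that no condition as weak as (1.1) gives a dimension-free guarantee for cumulative sampling with small $\beta$, and we find the growth that does. Put
$$\lambda(\theta)=\kappa+(L-\kappa)(1-\beta)e^{-\theta},\qquad \varphi(\theta)=\max\{0,\log\lambda(\theta)\},$$
$$\beta^*=\frac{L-1}{L-\kappa},\qquad \frac{c_1^2}{2}=\int_0^\infty\varphi(\theta)\,d\theta,\qquad \frac{c_\infty^2}{2}=\max_{\theta\ge0}\theta\varphi(\theta).\tag{1.2}$$
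The first constant comes from the area under $\varphi$, and the second from the largest rectangle under it. For $\beta<\beta^*$ we have $0<c_\infty<c_1$. As $\kappa\to0$, they tend to $\log((1-\beta)L)/\sqrt2$ and $\log((1-\beta)L)$, respectively.

For $\beta<\beta^*$, the constant $c_1$ is the threshold over all nondecreasing schedules for games with Lipschitz gradients (Theorem 4.1). The constant $c_\infty$ is the threshold over regularly growing schedules for the smooth subclass (Theorems 5.1 and 5.2). The smooth example depends on the growth of the sample: its iterates use observations that they have already memorized to memorize newer ones.

The examples have large or infinite dimension, so they do not contradict convergence in a fixed finite-dimensional game.

Several ingredients are borrowed. Thresholded, nearly orthogonal vectors are used in [7], and samples are encoded in iterates in [14, 17]. The separation of nearby inputs by an iterated feature map appears in [16]. Our upper bounds use the second moment argument of [5], a coupling in the style of Chatterjee [6], and higher-order differences as in [4]. Ash and Adams [2] observed empirically that warm starts on growing data sets can harm generalization.

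Section 2 gives the model. Section 3 computes the error exponent of a general reuse scheme, and Section 4 applies it to the schemes of [19]. Section 5 treats smooth games. The lemmas are proved in the appendix.

# 2 Stochastic Nash Equilibrium and Sample Reuse

## 2.1 Description

Player $i\in\{1,\dots,M\}$ minimizes the finite expectation $\mathbb E f_i(x_i,x_{-i},\xi)$ over a closed convex subset $X_i$ of a separable Hilbert space. Write $X=\prod_iX_i$ and
$$G(x,y,\xi)=\big(\nabla_{x_i}f_i(x_i,y_{-i},\xi)\big)_{i=1}^M.$$
Fix $0<\kappa<1<L$ and $B\ge3$. We impose the following conditions on $X$.

**(B1)** The diameter of $X$ is at most $B$. Each $f_i$ is differentiable and $1$-strongly convex in $x_i$.

**(B2)** $\|G(x,y,\xi)-G(x',y',\xi)\|\le B\|x-x'\|+L\|y-y'\|$, and $\|G(x,y,\xi)-G(x,y,\xi')\|\le B$.

**(B3)** The map $y\mapsto\mathbb EG(x,y,\xi)$ is $\kappa$-Lipschitz for every $x$.

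All our examples have costs of the form
$$f_i(x_i,x_{-i},\xi)=\tfrac12\|x_i\|^2-\langle x_i,T_i(x_{-i},\xi)\rangle,\tag{2.1}$$
for which $G(x,y,\xi)=x-T(y,\xi)$.

## 2.2 The algorithm and its sampling schemes

Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. A *scheme* is a deterministic sequence of nonempty finite index sets $S_k$. We require that $N_k=|S_k|$ be nondecreasing and that a discarded index never return. From a deterministic $x[0]\in X$, the VSDA computes
$$x_i[k]=\arg\min_{x_i\in X_i}\frac1{N_k}\sum_{n\in S_k}f_i(x_i,x_{-i}[k-1],\xi_n).$$
The stopping test in [19] is $\|x[k+1]-x[k]\|\le\epsilon_V$.

In *cumulative sampling* [19, Algorithm 4], the sample is an ordered list. Iteration $k+1$ keeps its first $\lfloor(1-\beta)N_k\rfloor$ entries and fills the remaining places with new observations.

Let $\iota(n)$ be the first iteration that uses $\xi_n$. Define
$$u_{s,l}=\frac{|\{n\in S_l:\iota(n)\le s\}|}{N_l},\qquad \lambda_{s,l}=\kappa+(L-\kappa)u_{s,l}.$$
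The number $\lambda_{s,l}$ is nondecreasing in $s$ and nonincreasing in $l$. Informally, it is the amplification available at iteration $l$ to an iterate that encodes $S_s$. Set
$$H_s(\epsilon)=\prod_{l>s}\max\{1,e^{-\epsilon}\lambda_{s,l}\},\qquad H_s=H_s(0).$$

## 2.3 Two elementary properties

**Property 1.** *If $x,x'$ solve the variational inequalities on $X$ for maps $A,A'$, and $A$ is $1$-strongly monotone, then $\|x-x'\|\le\|A(x')-A'(x')\|$.*

Indeed, $\|x-x'\|^2\le\langle A(x')-A(x),x'-x\rangle\le\langle A(x')-A'(x'),x'-x\rangle$.

By (B3), the true best-response map is therefore a $\kappa$-contraction, and there is a unique equilibrium $x^*$. We study
$$\mathcal E_k=\sup\big(\mathbb E\|x[k]-x^*\|^2\big)^{1/2},$$
where the supremum is over all games satisfying (B1)–(B3) and all initial points. A player with $X_1=[-1,1]$ and $T_1$ a fair random sign shows that
$$N_k^{-1/2}\le\mathcal E_k\le B.\tag{2.2}$$

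**Property 2.** *Let finitely many points $p_j$ be at mutual distance at least $d$, and let $\|t_j\|\le\sigma$. There is a smooth map that sends each $p_j$ to $t_j$ and vanishes outside the open balls of radius $d/2$ around the $p_j$. Its derivative of order $l$ has norm at most $C_l\sigma/d^l$, where $C_l$ depends only on $l$.*

Take $y\mapsto\sum_j\phi(\|y-p_j\|^2/d^2)t_j$, with $\phi$ smooth, $0\le\phi\le1$, $\phi(0)=1$, and $\phi=0$ on $[1/4,\infty)$.

Below, $\|\cdot\|_2$ is the root mean square norm. Constants may depend on $\kappa,L,B$, the scheme and the stated parameters, but never on the dimension or the number of players.

# 3 Accuracy under Sample Reuse

## 3.1 A game that amplifies its sample

**Lemma 3.1.** *For each $\epsilon\in(0,1)$ there is $C$ with the following property. For every scheme and every $s$, there are an integer $1\le m\le C\log(2N_s)$ and a two-player game satisfying (B1)–(B3), of dimension at most $CN_s\log(2N_s)$, such that*
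$$\|x[s+m]-x^*\|\ge C^{-1}\min\{1,H_s(\epsilon)/N_s\}$$
*for every sample path and every initial point.*

## 3.2 The influence of one observation

Let $(\xi_n')$ be an independent copy of $(\xi_n)$. A superscript $(m)$ means that $\xi_m$ is replaced by $\xi_m'$.

Let $R$ be a set of at most $N$ indices. Let $g(\cdot)$ be a bounded Hilbert-valued random function, determined by $(\xi_m)_{m\in R}$ and by variables independent of $(\xi_m,\xi'_m)_{m\in R}$. Write $\bar g$ for its integral against the law of $\xi$, write $|g|=\sup_\zeta\|g(\zeta)\|$, and put
$$Y=\frac1N\sum_{m\in R}\big(g(\xi_m)-\bar g\big).$$
Suprema may be replaced by measurable majorants throughout. Part (a) below is a version of the classical estimate in [5].

**Lemma 3.2.**

*(a) If $\||g|\|_2\le a$ and $\||g-g^{(m)}|\|_2\le b$ for all $m\in R$, then $\|Y\|_2^2\le4a^2/N+8ab$.*

*(b) Suppose that $|g|\le K$ always and $0<a/N\le b\le a$. Suppose also that each of the events $\{|g|>a\}$ and $\{|g-g^{(m)}|>b\}$, $m\in R$, has probability at most $\pi$. Then, with an absolute constant $C$,*
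$$\mathbb P\{\|Y\|\ge\Lambda\sqrt{ab}\}\le Ce^{-\Lambda}+CK^2\pi/(ab)\qquad(\Lambda>0).$$

For a given game, define
$$d_t=\|x[t]-x^*\|_2,\qquad D_t(s)=\sup_{\iota(n)>s}\|x[t]-x[t]^{(n)}\|_2.$$
Note that $D_t(s)=0$ for $t\le s$. The next lemma splits the sample at an arbitrary iteration $s'$. Older observations contribute modulus $L$. Newer ones contribute modulus $\kappa$, up to an error controlled by their influence.

**Lemma 3.3.** *For each $\epsilon\in(0,1)$ there is $C\ge1$ such that, for all $s,s'$ and all $t$ with $N_t\ge C$,*
$$D_t(s)\le\max\{e^\epsilon\lambda_{s',t}D_{t-1}(s),\ CD_{t-1}(s'),\ C/N_t\},\tag{3.1}$$
$$d_t\le\max\{e^\epsilon\lambda_{s',t}d_{t-1},\ CD_{t-1}(s'),\ C/\sqrt{N_t}\}.\tag{3.2}$$

## 3.3 Convergence analysis

**Theorem 3.1.** *Suppose that $N_k\to\infty$ and $N_{k+1}/N_k\to1$. Suppose also that, for some $C_0>0$ and $\lambda_0<1$,*
$$\lambda_{s,l}\le\lambda_0\quad\text{whenever $s$ is large and }l-s\ge C_0\log N_s.\tag{3.3}$$
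*Let $\rho=\limsup_s\log H_s/\log N_s$. Then*
$$\limsup_{k\to\infty}\frac{\log\mathcal E_k}{\log N_k}=-\min\Big\{\frac12,\ (1-\rho)^+\Big\}.$$
*If $\rho<1/2$, then $\mathcal E_k=O(N_k^{-1/2})$.*

**Proof of Theorem 3.1.** By (3.3), at most $C_0\log N_s$ factors of $H_s$ exceed one. Hence $\rho<\infty$ and $H_s(\epsilon)\ge N_s^{-C_0\epsilon}H_s$. Apply Lemma 3.1 along a sequence that attains $\rho$, use $N_{s+m}\ge N_s$, and let $\epsilon\to0$. Together with (2.2), this gives the lower bound.

For the upper bound, fix $\epsilon$. Choose an integer $\ell\ge1$ such that the constant in (3.1) satisfies $C\le e^{\epsilon\ell}$. We claim that for large $s$ and all $t>s$,
$$D_t(s)\le\frac{CL^\ell e^{2\epsilon(t-s)}}{N_s}\max_{s\le\sigma\le t+\ell}H_\sigma.\tag{3.4}$$

Assume $D_t(s)>0$, and put $s_j=s+j\ell$. Starting from $D_t(s_0)$, apply (3.1) repeatedly with $(s,s')=(s_j,s_{j+1})$, each time following a term that attains the maximum. The first term lowers the time by one. The second also raises $j$ by one. The third ends the process.

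Every value visited is positive, so the process ends at a pair $(t^*,j^*)$ with $t^*>s_{j^*}$. Steps of the second kind therefore contribute at most $C^{j^*}\le e^{\epsilon(t-s)}$. Put $\sigma=s_{j^*+1}\le t+\ell$. Steps of the first kind occur at distinct times $l\in(\sigma-\ell,t]$, and each contributes at most $e^\epsilon\max\{1,\lambda_{\sigma,l}\}$. Their product is at most $e^{\epsilon(t-s)}L^\ell H_\sigma$. The final term is at most $C/N_s$. This proves (3.4).

Now take $s=t-\lceil C_0\log N_t\rceil$. Since $N_{k+1}/N_k\to1$, we have $s\to\infty$ and $\log N_\sigma\sim\log N_t$ uniformly for $s\le\sigma\le t+\ell$. Thus $D_{t-1}(s)\le N_t^{\rho-1+3C_0\epsilon}$ for large $t$. By (3.2),
$$d_t\le\max\{e^\epsilon\lambda_0d_{t-1},\ CN_t^{-a}\},\qquad a=\min\{\tfrac12,\ 1-\rho-3C_0\epsilon\}.$$
When $e^\epsilon\lambda_0<1$, it follows that $N_t^ad_t$ is bounded uniformly over the games. Since $\epsilon$ can be arbitrarily small and $\mathcal E_k\le B$, both upper bounds follow. ■

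# 4 Cumulative Sampling Schemes

## 4.1 The critical schedule

In cumulative sampling, an observation that is kept once is kept forever. Hence
$$u_{s,l}=\lfloor(1-\beta)N_s\rfloor/N_l\qquad(l>s).\tag{4.1}$$

A nondecreasing schedule has *growth constant* $c\in[0,\infty)$ if $N_k\to\infty$ and $2\sqrt k\log(N_{k+1}/N_k)\to c$. In that case, as $s\to\infty$,
$$\log N_s=(c+o(1))\sqrt s,\qquad \log(N_l/N_s)=(c+o(1))(\sqrt l-\sqrt s)\tag{4.2}$$
uniformly in $l\ge s$. For $c>0$, the schedule $\lceil e^{c\sqrt k}\rceil$ has growth constant $c$. The increasing polynomial schedules tested in [19] have growth constant zero.

**Theorem 4.1.** *Consider cumulative sampling with $0\le\beta<\beta^*$.*

*(a) For every nondecreasing schedule, $\mathcal E_k\to0$ implies*
$$\liminf_{k\to\infty}\frac{\log N_k}{\sqrt k}\ge c_1.$$
*If in addition $\mathcal E_k=O(N_k^{-a})$ with $0<a\le1/2$, the bound improves to $c_1/\sqrt{1-a}$.*

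*(b) For a schedule with growth constant $c>0$,*
$$\limsup_{k\to\infty}\frac{\log\mathcal E_k}{\log N_k}=-\min\Big\{\frac12,\ \Big(1-\frac{c_1^2}{c^2}\Big)^+\Big\},$$
*and $\mathcal E_k=O(N_k^{-1/2})$ if $c>\sqrt2\,c_1$. Thus none of the constants in (a) can be increased.*

**Proof of Theorem 4.1.** (a) Take $a=0$ for the first assertion. By (2.2), $n_k:=\log N_k\to\infty$. Fix $\epsilon\in(0,1)$. Since $\mathcal E_k\to0$, Lemma 3.1 gives $H_s(\epsilon)\le CN_s^{1-a}$ for large $s$. By (4.1), $\lambda_{s,l}\ge e^{-\epsilon}\lambda(n_l-n_s)$ for large $s$ and all $l>s$. With $\varphi_\epsilon=(\varphi-2\epsilon)^+$, we obtain
$$\sum_{l\ge s}\varphi_\epsilon(n_l-n_s)\le(1-a)n_s+C\qquad(s\ge s_0).\tag{4.3}$$

The function $\varphi_\epsilon$ is nonincreasing and vanishes beyond some $V<\infty$. For real $y>n_{s_0}$, put
$$F(y)=\sum_{l:\,n_l\ge y}\varphi_\epsilon(n_l-y).$$
Let $s$ be the first index with $n_s\ge y$. If $n_s>y+V$, then $F(y)=0$. Otherwise $F(y)$ is at most the left side of (4.3). In both cases $F(y)\le(1-a)y+C'$.

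Integrate over $(n_{s_0},n_k]$. Each $l\le k$ with $n_l\ge n_{s_0}+V$ contributes the full integral of $\varphi_\epsilon$. Therefore
$$(k-O(1))\int_0^\infty\varphi_\epsilon\le\frac{1-a}2\,n_k^2+O(n_k).$$
Let $k\to\infty$ and then $\epsilon\to0$.

(b) By (4.1) and (4.2), $\lambda_{s,s+j}=\lambda(cj/(2\sqrt s))+o(1)$ uniformly for $1\le j=O(\sqrt s)$. Since $\lambda(\infty)=\kappa<1$, monotonicity gives (3.3). A Riemann sum gives
$$\log H_s=\frac{2\sqrt s}{c}\int_0^\infty\varphi+o(\sqrt s).$$
Hence $\rho=c_1^2/c^2$, and Theorem 3.1 applies. ■

## 4.2 Resampling and the order of discarding

**Proposition 4.1.** *Let $N_k$ be nondecreasing, with $N_k\to\infty$ and $N_{k+1}/N_k\to1$. Then $\mathcal E_k=O(N_k^{-1/2})$ for each of the following schemes:*

*(a) cumulative sampling with $\beta>\beta^*$;*

*(b) complete resampling every $k_f$ iterations [19, Algorithm 3], for any fixed $k_f$;*

*(c) keeping the newest $\lfloor(1-\beta)N_k\rfloor$ observations, for any fixed $\beta>0$.*

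**Proof of Proposition 4.1.** In (a), $\lambda_{s,l}\le\lambda(0)<1$ for all $l>s$. In (b), $u_{s,l}=0$ for $l\ge s+k_f$. In (c), each iteration after $s$ removes at least $\beta N_s$ of the oldest observations, so $u_{s,l}=0$ for $l\ge s+\lceil1/\beta\rceil$. In every case (3.3) holds and $\rho=0$. ■

For $0<\beta<\beta^*$ and $N_k=n_0k$, scheme (c) draws exactly as many observations as cumulative sampling. It attains the Monte Carlo rate, while the worst-case error of cumulative sampling does not tend to zero.

# 5 Smooth Games

The higher derivatives of the game in Lemma 3.1 grow with $N_s$. We now exclude this.

**(B4)** The costs have the form (2.1), where $T(\cdot,\xi)$ is a smooth map of the whole space into $X$. Uniformly in all arguments, $\|DT\|\le L$, $\|\mathbb E\,DT\|\le\kappa$, and $\|D^jT\|\le B_j<\infty$ for each $j\ge2$.

Under (B4), the algorithm is $x[k]=N_k^{-1}\sum_{n\in S_k}T(x[k-1],\xi_n)$.

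## 5.1 Failure of convergence and termination

**Theorem 5.1.** *Consider cumulative sampling with $0\le\beta<\beta^*$ and a schedule with growth constant $0\le c<c_\infty$. For every $\delta>0$ there are a two-player game in separable Hilbert space satisfying (B1)–(B4), an initial point, and $\eta>0$ such that, with probability at least $1-\delta$,*
$$\|x[k]-x^*\|\ge\eta\quad\text{and}\quad\|x[k+1]-x[k]\|\ge\eta\qquad\text{for all }k.$$

The game, $\eta$ and the bounds $B_j$ may depend on the schedule.

**Proof of Theorem 5.1.** The iterate will carry several *records*, each describing the sample at one past iteration. The oldest record has norm one and supplies the amplification that lets the younger ones mature.

*Step 1: parameters.* Since $c<c_\infty$, we can choose $\bar\theta>0$ and $1<\gamma'<\gamma<\lambda(\bar\theta)$ with $c^2<2\bar\theta\log\gamma'$. Choose $\tau>0$ and an integer $K\ge1$ with
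$$\tau\log\gamma'>c,\qquad c\tau(K+1)/(2K)<\bar\theta.$$
Put $s_i=\lfloor(\tau i/(2K))^2\rfloor$, so that $s_{i+K}-s_i\sim\tau\sqrt{s_i}$. By (4.1) and (4.2), for large $i$,
$$\lambda_{s_i,k}\ge\lambda(\bar\theta)\qquad(s_i<k\le s_{i+K+1}).\tag{5.1}$$
Let $1-\epsilon_0=\max\{1/2,\gamma/\lambda(\bar\theta)\}$, and fix $\epsilon>0$ with $6L\epsilon\sqrt{K+1}\le\epsilon_0\kappa/2$.

Let $W$ be an isonormal Gaussian process on $\ell^2$. Define $\Phi(z)=e^{\mathrm iW(z)}-1$. Its values lie in a separable complex $L^2$ space, which we identify isometrically with real $\ell^2$. Then
$$\Phi(0)=0,\qquad \|\Phi(z)-\Phi(z')\|^2=2-2e^{-\|z-z'\|^2/2}.$$
Thus $\Phi$ is $1$-Lipschitz and bounded by $\sqrt2$. Its derivatives $\mathrm i^je^{\mathrm iW(z)}W(h_1)\cdots W(h_j)$ are bounded multilinear maps, uniformly in $z$, by Hölder's inequality. There is also $d_0\in(0,1]$ such that
$$\gamma\|\Phi(z)-\Phi(z')\|\ge\min\{\gamma'\|z-z'\|,\ d_0\}.\tag{5.2}$$

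Choose an integer $m$ so large that Property 2, with $\sigma=\gamma^{-m}$ and $d=\epsilon d_0$, gives Lipschitz constant at most $\kappa/2$. Put $p_i=s_{i+K}-m$. Fix $i_0$ such that every $i\ge i_0$ satisfies (5.1) and
$$s_{i+1}-s_i>m+1,\qquad (\gamma')^{\,p_i-1-s_i}\ge N_{s_i}.\tag{5.3}$$
Set $k_0=s_{i_0+K}+1$.

*Step 2: the intended trajectory.* Let $\xi$ be uniform on $(0,1]$, with labels $q_i(\xi)=\lceil Q_i\xi\rceil$. The $Q_i$ are increasing powers of two, chosen in Step 5. Let $V_i$ be the set of vectors in $\mathbb Z_+^{Q_i}$ with sum $N_{s_i}$, and let $v_i\in V_i$ count the labels in $S_{s_i}$. Take orthonormal vectors $\mathbf u_v\in\ell^2$ for $v\in V_i$. Define
$$z_{i,k}(v)=\begin{cases}\epsilon v/N_{s_i},&k=s_i,\\ \gamma\epsilon\,\Phi(z_{i,k-1}(v)/\epsilon),&s_i<k<p_i,\\ \min\{1,\gamma^{k-s_{i+K}}\}\,\mathbf u_v,&p_i\le k<s_{i+K+1}.\end{cases}$$
The points $z_{i,s_i}(v)$ and the origin are at mutual distance at least $\epsilon/N_{s_i}$. By (5.2) and (5.3), the points $z_{i,p_i-1}(v)$ and the origin are at mutual distance at least $\epsilon d_0$.

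The joint strategy space is an orthogonal sum of *levels* $k=0,1,\dots$. One player owns the even levels and the other owns the odd levels. For $k\ge k_0$, level $k$ has one block $y_{i,k}\in\ell^2$ for each $i$ with $s_i\le k<s_{i+K+1}$. There are $K+1$ such blocks. The one with the smallest $i$ is the *leader*.

We will make $x[k]$ vanish outside level $k$ and have blocks $z_{i,k}(v_i)$ there. Its leader then has norm one, and its total norm is at most two.

*Step 3: the response map.* Let $P_i(\xi)$ be the orthogonal projection onto the span of those $\mathbf u_v$ for which coordinate $q_i(\xi)$ of $v$ is positive. Then $\|\mathbb EP_i\|\le N_{s_i}/Q_i$. Fix a smooth $\psi$ with $\psi(0)=0$, $0\le\psi'\le2$, and $\psi=1$ on $[1,\infty)$.

For $k>k_0$, let $w=y_{j,k-1}$ be the leader of level $k-1$. The output $T_{i,k}$ in block $(i,k)$ is defined in four cases.

- If $k=s_i$, it is $\epsilon\,\psi(\|w\|^2)\,\mathbf e_{q_i(\xi)}$, where $\mathbf e_q$ is a coordinate vector.
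- If $s_i<k<p_i$, it is
$$\frac{\gamma}{\lambda_{s_j,k}}\Big(\kappa+(L-\kappa)\psi\big(\|P_j(\xi)w\|^2\big)\Big)\,\epsilon\,\Phi(y_{i,k-1}/\epsilon).$$
- If $k=p_i$, it is the function of $y_{i,k-1}$ given by Property 2 that sends each $z_{i,k-1}(v)$ to $\gamma^{-m}\mathbf u_v$.
- If $k>p_i$, it is
$$\frac{\gamma_{i,k}}{\lambda_{s_i,k}}\big(\kappa\,\mathrm{Id}+(L-\kappa)P_i(\xi)\big)y_{i,k-1},$$
where $\gamma_{i,k}=\gamma$ for $k\le s_{i+K}$ and $\gamma_{i,k}=1$ afterwards.

*Step 4: the first levels.* Level $0$ is $\mathbb R$, and $T$ has output zero there. For $1\le k<k_0$, level $k$ is a copy of level $k-1$ extended by $\mathbb R^{Q_{i_0+K}}$. If $y$ is the content of level $k-1$ and $y^0$ is its first coordinate, the output in level $k$ is
$$\tfrac\kappa4\big(y,\ y^0\mathbf e_{q_{i_0+K}(\xi)}\big).$$
This linear map has norm at most $\kappa/2$.

Start with a number $R\ge2$ in level $0$ and zero elsewhere. Iterate $k<k_0$ is then $R(\kappa/4)^k(1,h_1,\dots,h_k)$, where $h_l$ is the vector of label frequencies in $S_l$. At $k=k_0-1$, the possible values determine $v_{i_0},\dots,v_{i_0+K}$. They are separated from one another and from zero by at least $R(\kappa/4)^{k_0}/N_{k_0}$. For large $R$, Property 2 gives a $\kappa/2$-Lipschitz map that sends each of them to the intended content of level $k_0$. This map is the output in level $k_0$. The choice of $R$ does not depend on the $Q_i$.

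*Step 5: verification of the conditions.* Choose the $Q_i$ so large that $8LR^2N_{s_i}/Q_i\le\epsilon_0\kappa/2$. By a union bound, we may also require that the following event have probability at least $1-\delta$: for every $i\ge i_0$, the observations used up to iteration $s_{i+K+1}$ have distinct labels $q_i$.

The output in each level depends only on the preceding level and vanishes when that level is zero. It therefore suffices to bound derivatives level by level. Consider inputs of norm at most $2R$ and $k>k_0$, and split the first derivative into two parts.

The first part holds the factors $\psi(\cdot)$ fixed. It is block diagonal, and by (5.1) its norm is at most $(1-\epsilon_0)L$. Since
$$\mathbb E\,\psi(\|P_jw\|^2)\le2\,\mathbb E\|P_jw\|^2\le8R^2N_{s_j}/Q_j,$$
its expectation has norm at most $(1-\epsilon_0)\kappa+\epsilon_0\kappa/2$.

The second part differentiates the factors $\psi(\cdot)$, whose gradients have norm at most four. Its norm is at most $6L\epsilon\sqrt{K+1}\le\epsilon_0\kappa/2$.

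Hence $\|DT\|\le L$ and $\|\mathbb E\,DT\|\le\kappa$. Every higher derivative is bounded uniformly over the levels, and therefore on their orthogonal sum.

Precompose each player's response with the map $y\mapsto\varrho(\|y\|)y/\|y\|$. Here $\varrho$ is smooth, $\varrho(t)=t$ on $[0,R]$, $0\le\varrho'\le1$, and $\varrho$ is constant on $[2R,\infty)$. This map is nonexpansive, has bounded derivatives, takes values in the ball of radius $2R$, and fixes the intended iterates. Let each player's strategy set be the ball of radius $2RL$, which contains the range of that player's response. Rescaling these balls to radius one gives (B1)–(B4). Since $T(0,\xi)=0$, the equilibrium is $x^*=0$.

*Step 6: the actual trajectory.* Work on the event of Step 5, and let $s_i<k\le s_{i+K+1}$. Exactly a fraction $u_{s_i,k}$ of the observations in $S_k$ satisfy $P_i(\xi_n)\mathbf u_{v_i}=\mathbf u_{v_i}$. For the others this vector is zero. Averaging the formulas of Step 3 therefore cancels the denominators $\lambda_{s_j,k}$ and $\lambda_{s_i,k}$.

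By induction, $x[k]$ is the intended iterate for every $k$. These iterates have norms bounded away from zero, and consecutive ones are orthogonal. ■

Up to any fixed iteration, the intended iterates span a finite-dimensional subspace for each player. Restricting to these subspaces and projecting $T$ onto them preserves all the bounds. Thus the same failure occurs up to any prescribed iteration in finite dimension, with the same $\eta$ and $B_j$.

## 5.2 Convergence above the threshold

**Theorem 5.2.** *Consider cumulative sampling with $0\le\beta<\beta^*$ and a schedule with growth constant $c>c_\infty$. Every game satisfying (B1)–(B4) has*
$$\|x[k]-x^*\|_2\le CN_k^{-1/2},$$
*where $C$ depends only on $\kappa,L,B,(B_j),\beta$ and the schedule. In particular, $x[k]\to x^*$ almost surely, and the algorithm stops almost surely for every positive tolerance.*

**Proof of Theorem 5.2.** We first allow the influence of an observation to grow by more than $L$ per iteration, and then lower this rate in stages. A lower rate keeps observations weakly influential for longer, which justifies lowering it again.

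*Step 1: the stages.* Fix a large $k$, and write $N=N_k$, $n=\log N$, $\Lambda=n^3$ and $\Theta=\Lambda^3$. Choose $\tau_0>0$ and $\lambda_1$ with $\lambda(c^2\tau_0/2)<\lambda_1<1$. Put
$$\tau_1=1/\log(1/\lambda_1),\qquad \mu_0=1+\log L,\qquad \mu_*=\min\{1,1/(3\tau_0)\}.$$
The assumption $c>c_\infty$ gives $\log\lambda(c^2/(2\mu))<\mu$ for every $\mu>0$. By compactness, there is $\epsilon\in(0,1)$ with
$$\lambda\Big(\frac{c^2}{2(\mu+\epsilon)}\Big)\le e^{\mu-\epsilon}\qquad(\mu_*\le\mu\le\mu_0).\tag{5.4}$$

Choose $\mu_0>\mu_1>\dots>\mu_h=\mu_*$ with steps at most $\epsilon/2$. Let $(t_0,k]$ consist of consecutive stages $0,\dots,h$, each of length $\lceil(1/\mu_*+\tau_0+\tau_1+1)n\rceil$. Put $\gamma_t=e^{\mu_j}$ in stage $j$. We have $k-t_0=O(n)$. By (4.1) and (4.2), for $t_0\le s<t\le k$,
$$N/C\le N_t\le N,\qquad \lambda_{s,t}\le\lambda\Big(\frac{c^2(t-s)}{2n}\Big)+o(1).\tag{5.5}$$

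For $t_0<\iota(m)\le t+1$, define
$$z_t(m)=\frac{\Theta^2}{N}\prod_{l=\iota(m)}^t\gamma_l.$$
Call $m$ *young at $t$* if $t_0<\iota(m)\le t$ and $z_t(m)\le1/\Theta$. Let $u_t$ be the fraction of $S_t$ that is not young. We claim that
$$\kappa+(L-\kappa)u_t\le e^{-\epsilon/2}\gamma_t.\tag{5.6}$$
In stage $0$ this holds because $\gamma_t=eL$. In stage $j\ge1$, an index with $0\le t-\iota(m)<n/(\mu_j+\epsilon)$ was first used in stage $j-1$ or $j$. Its growth factors are at most $e^{\mu_j+\epsilon/2}$, so $z_t(m)$ is at most a fixed negative power of $N$. Hence it is young, and (5.4) and (5.5) give (5.6).

*Step 2: the induction statement.* Put $\Delta_mZ=Z^{(m)}-Z$ and $\Delta_J=\prod_{m\in J}\Delta_m$. Choose an integer $r\ge2$ with $e^{r\mu_*}\ge2L$. Define
$$w_t(J)=\Theta^{-1}\prod_{m\in J}z_t(m).$$
Let $\pi_t$ be the largest value of $\mathbb P\{\|\Delta_Jx[t]\|>w_t(J)\}$ over sets $J$ of indices young at $t$ with $1\le|J|\le r$. Set $\pi_t=0$ if there are no such sets. We will prove
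$$\pi_t\le CN^{2r}\pi_{t-1}+Ce^{-\Lambda}.\tag{5.7}$$

Fix such a set $J$, and abbreviate $x=x[t-1]$ and $w=w_{t-1}$. An index young at $t$ is either young at $t-1$ or new, and a new observation does not affect $x$. Therefore, outside an event of probability $2^r\pi_{t-1}$,
$$\|\Delta_Ax\|\le w(A)\quad\text{for all nonempty }A\subseteq J.\tag{5.8}$$

*Step 3: a chain rule.* Let $g_J(\zeta)=\Delta_JT(x,\zeta)$, with $\zeta$ held fixed. For $\omega\in[0,1]^J$, put $y(\omega)=\sum_{A\subseteq J}(\prod_{m\in A}\omega_m)\Delta_Ax$. At the vertices of the cube, $y$ takes the values of $x$ under the corresponding replacements. Hence
$$g_J(\zeta)=\int_{[0,1]^J}\partial_J\,T(y(\omega),\zeta)\,d\omega.$$

The chain rule writes the integrand as a sum over partitions $A_1,\dots,A_l$ of $J$, with terms $D^lT[\partial_{A_1}y,\dots,\partial_{A_l}y]$. We have $\partial_Jy=\Delta_Jx$, and (5.8) gives $\|\partial_Ay\|\le2^rw(A)$. For $l\ge2$, also $\prod_iw(A_i)\le w(J)/\Theta$. Under (5.8), therefore,
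$$|g_J|\le(L+C/\Theta)w(J),\qquad \|\bar g_J\|\le(\kappa+C/\Theta)w(J).\tag{5.9}$$

*Step 4: the induction step.* We have
$$\Delta_Jx[t]=\frac1{N_t}\sum_{m\in S_t\setminus J}g_J(\xi_m)+\frac1{N_t}\sum_{m\in S_t\cap J}\Delta_m\big[g_{J\setminus\{m\}}(\xi_m)\big].\tag{5.10}$$
The second term is $O(w(J)/\Theta)$ outside an event of probability $C\pi_{t-1}$. For $|J|=1$, this holds because the term is at most $B/N_t$ and $w(J)\ge\Theta/N$. For $|J|\ge2$, apply (5.9) to $J\setminus\{m\}$, before and after replacing $\xi_m$, and use $z_{t-1}(m)\ge\Theta^2/N$.

If $|J|=r$, then (5.9) bounds the norm of (5.10) by $(L+o(1))w(J)\le\gamma_t^rw(J)=w_t(J)$.

If $|J|<r$, apply Lemma 3.2(b) to $g_J$, with denominator $N_t$ and with $R$ the young indices in $S_t\setminus J$. We always have $|g_J|\le2^rB$. For $m\in R$,
$$g_J^{(m)}-g_J=g_{J\cup\{m\}},\qquad w(J\cup\{m\})\le w(J)/\Theta.$$
By (5.9), we may take $a=2Lw(J)$, $b=a/\Theta$ and $\pi=2^r\pi_{t-1}$. Here $ab\ge N^{-2r}$. Outside an event whose probability is bounded as in (5.7), we get
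$$\|Y\|\le\Lambda a/\sqrt\Theta=o(w(J)).$$
Bound the observations that are not young by $|g_J|$. Then (5.6), (5.9) and (5.10) give
$$\|\Delta_Jx[t]\|\le\big(\kappa+(L-\kappa)u_t+o(1)\big)w(J)\le\gamma_tw(J)\le w_t(J).$$

This proves (5.7). Since $\pi_{t_0}=0$ and there are $O(n)$ steps, $\pi_t\le e^{O(n^2)-n^3}\le N^{-2}$ throughout $(t_0,k]$.

*Step 5: the error.* Let $t$ be one of the last $\lceil\tau_1n\rceil$ iterations, and put $s'=t-\lceil\tau_0n\rceil$. An index with $s'<\iota(m)\le t-1$ was first used in the last stage. Hence $z_{t-1}(m)\le C\Theta^2N^{-2/3}$, and it is young at $t-1$. It follows that
$$D_{t-1}(s')\le C\Theta N^{-2/3}+B/N\le CN^{-1/2}.$$
By (5.5) and (3.2), the latter applied with a small enough parameter, $d_t\le\max\{\lambda_1d_{t-1},CN^{-1/2}\}$. Iterating gives $d_k\le\max\{B/N,CN^{-1/2}\}$.

Finally, $\sum_k1/N_k<\infty$, so $\sum_k\|x[k]-x^*\|^2$ is finite almost surely. ■

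# 6 Conclusion

For $\beta<\beta^*$, dimension-free convergence of cumulative sampling under (B1)–(B3) requires $\log N_k$ of order at least $\sqrt k$, with sharp constant $c_1$. As the growth constant passes $c_1$, the error exponent rises continuously from zero and reaches $1/2$ at $\sqrt2\,c_1$. Under the additional condition (B4), schedules with a growth constant have the lower threshold $c_\infty$, where the behavior jumps from nonconvergence to the Monte Carlo rate.

We have not settled the boundary cases $c=c_1$ and $c=c_\infty$, or the best schedule at $\beta=\beta^*$. For smooth games, we also leave open whether irregular schedules can do better, and how small the dimension of the truncated example can be.

# Appendix

**Proof of Lemma 3.1.** Write $N=N_s$. Choose $\tau\in(0,1/2)$ with $(1-2\tau)/(1+2\tau)^2\ge e^{-\epsilon/2}$. Let $\xi$ be uniform on $\{1,\dots,Q\}$, where $Q=\lceil LN/(\kappa\tau)\rceil$. Let $V$ be the set of vectors in $\mathbb Z_+^Q$ with sum $N$, so that $|V|\le2^{N+Q}$. Random signs, Hoeffding's inequality and a union bound give unit vectors $\mathbf u_v\in\mathbb R^p$, with $p=O(N)$, such that $|\langle\mathbf u_v,\mathbf u_{v'}\rangle|\le\tau^3$ for $v\ne v'$.

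*The amplifying map.* Choose a smooth $\psi$ that vanishes on $(-\infty,\tau]$, with $0\le\psi'\le1$ and $\psi(1)\ge1-2\tau$. For $\|z\|\le1$, put
$$\Psi(z,\xi)=\sum_{v\in V}a_v(\xi)\,\psi(\langle z,\mathbf u_v\rangle)\,\mathbf u_v,\qquad a_v(\xi)=\frac{\kappa+(L-\kappa)\mathbf 1\{v_\xi>0\}}{(1+2\tau)^2}.$$
Suppose $h$ of the vectors satisfy $\langle z,\mathbf u_v\rangle>\tau$. The norm of their sum gives $h^2\tau^2\le h+h^2\tau^3$, so $h\le2/\tau^2$. Their Gram matrix therefore has norm at most $1+2\tau$. Only these vectors contribute to
$$D\Psi=\sum_va_v(\xi)\,\psi'(\langle z,\mathbf u_v\rangle)\,\mathbf u_v\mathbf u_v^\top.$$
Thus $\|D\Psi\|\le(1+2\tau)\max_va_v\le L$. Since $\mathbb P\{v_\xi>0\}\le N/Q\le\kappa\tau/L$, also $\|\mathbb E\,D\Psi\|\le\kappa$. Moreover,
$$\Psi(0,\xi)=0,\qquad \Psi(\mathbf u_v,\xi)=a_v(\xi)\psi(1)\mathbf u_v.$$

*The radii.* For a small constant $a_0>0$, set $\sigma_1=a_0/N$ and $\sigma_j=e^{-\epsilon/2}\lambda_{s,s+j}\sigma_{j-1}$ for $j\ge2$. Let $m\ge1$ be the first index at which $\sigma_m\ge a_0$ or $\lambda_{s,s+m+1}\le e^\epsilon$. For $2\le j\le m$, the ratio $\sigma_j/\sigma_{j-1}$ lies in $[e^{\epsilon/2},L]$. Hence $m=O(\log 2N)$ and, for small $a_0$,
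$$\sum_{j\le m}\sigma_j^2\le\frac{L^2a_0^2}{1-e^{-\epsilon}}\le L^{-2}.$$
If $\lambda_{s,s+m+1}\le e^\epsilon$, monotonicity gives $H_s(\epsilon)\le L\sigma_m/\sigma_1$. In either stopping case,
$$\sigma_m\ge(a_0/L)\min\{1,H_s(\epsilon)/N\}.$$

*The game.* Block $y_0$ lies in the unit ball of $\mathbb R^Q$. For $1\le j\le m$, block $y_j$ lies in the ball of radius $\sigma_j$ in $\mathbb R^p$. One player owns the even blocks and the other owns the odd blocks. Use the costs (2.1), with block outputs
$$T_0=\mathbf e_\xi,\qquad T_j=\sigma_{j-1}\Psi(y_{j-1}/\sigma_{j-1},\xi)\quad(j\ge2).$$
Let $T_1(y_0)$ be the map of Property 2, with $d=1/N$, that sends each $v/N$ to $\sigma_1\mathbf u_v$. It is $\kappa$-Lipschitz for small $a_0$.

Each block feeds only the next, so $T$ is $L$-Lipschitz and $\mathbb ET$ is $\kappa$-Lipschitz. The diameter of $X$ is at most $2\sqrt2$, and
$$\|T(y,\xi)-T(y,\xi')\|^2\le2+4L^2\sum_j\sigma_j^2\le6.$$
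Thus (B1)–(B3) hold.

At equilibrium, block $0$ is $(1/Q,\dots,1/Q)$. Since $Q\ge2N$, it is at distance at least $1/(2N)$ from every $v/N$. All other blocks of $x^*$ are therefore zero.

*The trajectory.* A sampled best response is the blockwise projection of the sample mean of $T$. Let $v$ count the observations in $S_s$. Block $0$ equals $v/N$ at iteration $s$, so block $1$ equals $\sigma_1\mathbf u_v$ at iteration $s+1$. At iteration $s+j$, at least a fraction $u_{s,s+j}$ of the sample satisfies $v_\xi>0$. The sample mean of $a_v\psi(1)$ is therefore at least $e^{-\epsilon/2}\lambda_{s,s+j}=\sigma_j/\sigma_{j-1}$. By induction, block $j$ equals $\sigma_j\mathbf u_v$ at iteration $s+j$. Hence $\|x[s+m]-x^*\|\ge\sigma_m$. ■

**Proof of Lemma 3.2.** Write $\tilde g=g-\bar g$.

(a) Each diagonal term of $N^2\mathbb E\|Y\|^2$ is at most $4a^2$. For $m\ne l$, the variable $\xi_m$ is independent of $(g^{(m)},\xi_l)$, so $\mathbb E\langle\tilde g^{(m)}(\xi_m),\tilde g^{(m)}(\xi_l)\rangle=0$. By Cauchy–Schwarz, replacing $\tilde g^{(m)}$ by $\tilde g$ in both places changes this expectation by at most $8ab$. Summing gives the claim.

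(b) Put $\ell=\sqrt{ab}$, $\phi(y)=\min\{1,e^{\|y\|/\ell-\Lambda}\}$ and $\Psi(y)=\phi(y)y$. Since $\xi_m$ is independent of $(Y^{(m)},g^{(m)})$,
$$\mathbb E\,\phi(Y)\|Y\|^2=\frac1N\sum_{m\in R}\mathbb E\Big[\langle\Psi(Y),\tilde g(\xi_m)\rangle-\langle\Psi(Y^{(m)}),\tilde g^{(m)}(\xi_m)\rangle\Big].$$

The bracket is always at most $8K^2$. Outside an event of probability $3\pi$, we have $|g|,|g^{(m)}|\le a$ and $|g-g^{(m)}|\le b$. Then $\|Y-Y^{(m)}\|\le2b+4a/N\le6b\le6\ell$. On the segment between these two points, $\Psi$ has Lipschitz constant at most $e^6\phi(Y)(7+\|Y\|/\ell)$. The bracket is then at most
$$\phi(Y)\big[2b\|Y\|+12e^6ab\,(7+\|Y\|/\ell)\big]\le\tfrac12\phi(Y)\big(\|Y\|^2+A\ell^2\big)$$
for an absolute constant $A$. With $Z=\|Y\|/\ell$, it follows that
$$\mathbb E\,\phi(Y)(Z^2-A)\le48K^2\pi/\ell^2.$$
Considering $Z^2\ge A+1$ and $Z^2<A+1$ separately gives
$$\phi(Y)(Z^2-A)\ge\phi(Y)-(A+1)e^{\sqrt{A+1}-\Lambda}.$$
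The claim follows because $\mathbb P\{Z\ge\Lambda\}\le\mathbb E\,\phi(Y)$. ■

**Proof of Lemma 3.3.** Fix $n$ with $\iota(n)>s$, and put
$$g(\zeta)=G(x[t]^{(n)},x[t-1],\zeta)-G(x[t]^{(n)},x[t-1]^{(n)},\zeta).$$
Property 1 and (B2) give
$$\|x[t]-x[t]^{(n)}\|\le\Big\|\frac1{N_t}\sum_{m\in S_t}g(\xi_m)\Big\|+\frac B{N_t}.\tag{A.1}$$
With $Z=\|x[t-1]-x[t-1]^{(n)}\|$, we have $|g|\le LZ$ and $\|\bar g\|\le\kappa Z$. In particular, $D_t(s)\le LD_{t-1}(s)+B/N_t$ for every $s$.

Let $R=\{m\in S_t:\iota(m)>s',\ m\ne n\}$. For $m\in R$, condition (B2) and the preceding bound give
$$\||g-g^{(m)}|\|_2\le2BD_t(s')+2LD_{t-1}(s')\le C\big(D_{t-1}(s')+1/N_t\big)=:b.$$
At most $u_{s',t}N_t+1$ indices of $S_t$ lie outside $R$. The average in (A.1) therefore has norm at most $(\lambda_{s',t}+L/N_t)Z+\|Y\|$.

Apply Lemma 3.2(a) with $a=LD_{t-1}(s)$, and use $\sqrt{8ab}\le\eta a+2b/\eta$. Since $\lambda_{s',t}\ge\kappa>0$, small $\eta$ and large $N_t$ give
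$$D_t(s)\le e^{\epsilon/2}\lambda_{s',t}D_{t-1}(s)+C\big(D_{t-1}(s')+1/N_t\big).$$
For nonnegative $U,V$, we have $U+V\le\max\{e^{\epsilon/2}U,\ V/(1-e^{-\epsilon/2})\}$. This yields (3.1).

For (3.2), take $g(\zeta)=G(x^*,x[t-1],\zeta)-G(x^*,x^*,\zeta)$. By Property 1, $\|x[t]-x^*\|$ is at most the norm of the sample mean of $g$ plus the sampling error of $G(x^*,x^*,\cdot)$. The latter has root mean square norm at most $B/\sqrt{N_t}$. Repeat the argument with $R=\{m\in S_t:\iota(m)>s'\}$, $a=Ld_{t-1}$ and $b=LD_{t-1}(s')$. ■
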